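# A Cube-Root Law for Intercepted Messages in Privacy-Masking Online Optimization over Time-Varying Unbalanced Digraphs

Claude

*Autonomous unpublished manuscript*

The privacy-masking algorithm of Hu and Zhang is calibrated against an eavesdropper who hears every message. This paper asks how many records are at risk when only $m$ messages are intercepted. The exposure of a record is its effective parameter in concentrated differential privacy, normalized so that the guarantee against full interception equals 1. For smooth convex losses, we first prove that the $k$-th largest exposure is at most $(2m/k)^{1/3}$, regardless of the row-stochastic weights, the network size, the horizon, and the constraint set. The bound is attained up to a constant factor, so the square-root law predicted by linear privacy accounting fails. We then show that, when a fraction $p$ of the nodes is tapped, the worst mean squared exposure in a round has order $p$, $p^{2/3}$, and $p^{1/2}$ on fixed undirected, time-varying balanced, and time-varying unbalanced networks, respectively. Finally, we show that no such law holds for nonsmooth losses or for pure differential privacy.

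## 1. Introduction

A common way to protect data in distributed optimization is to add Laplace noise to each state before broadcasting it [1, 2]. Hu and Zhang [3] apply this mask to constrained online problems on time-varying digraphs whose weights are only row-stochastic. Their privacy analysis grants the adversary the entire transcript. A receiver placed near a few nodes, or a curious participant, hears much less. It may learn as much as before about a record processed next to it, but one expects that it cannot do so for many records.

Adversaries with partial views are the subject of network differential privacy [4]. Cyffers et al. [5] bounded the mean leakage of noisy gossip averaging and treated gradient descent by composition over its iterations. Much tighter accounting, based on the linear structure of gossip, was developed by Bellet et al. [6] and by Koskela and Kulkarni [7]. These two are the closest earlier works. As explained in [7], their guarantees cover contributions that depend only on the data and on the adversary's view, and need not cover gradients evaluated at unobserved states.

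Privacy amplification by iteration [8, 9] does handle such gradients, and it has been applied to a single model carried by a random walk [4, 10]. In the algorithm of [3], however, all nodes take projected gradient steps at once, and the influence of a record branches and recombines along a changing digraph. We know of no earlier sharp bound on the number of records exposed in this situation. Our contributions are as follows.

- (i) We prove that $m$ intercepted messages give exposure at least $s$ to at most $2m/s^3$ records (Theorem 2). This is sharp up to a constant (Theorem 4). Linear accounting would give $m/s^2$, and it therefore understates the exposure of some records by an unbounded factor.
- (ii) We determine how the class of networks matters. For a single round, the three classes discussed in [3] have the three sharp exponents $1$, $2/3$, and $1/2$ (Theorems 3 and 4).
- (iii) We find the limits of the law. Without smoothness, one message can expose arbitrarily many records (Theorem 5). In pure differential privacy, the exact loss on a balanced network is proportional to a hitting probability, and a permanent tap eventually leaves no amplification (Theorem 1).

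Section 2 formulates the problem and Section 3 recalls the algorithm. Section 4 proves the upper bounds, Section 5 constructs the extremal networks, and Section 6 concludes. The regret analysis of [3] is not used.

*Notation.* We write $[N]=\{1,\dots,N\}$. The norm $\|\cdot\|$ is Euclidean, $\Pi_X$ is the projection onto $X$, $\mathbf 1$ is the all-ones vector, and $e_v$ is the indicator function of $v$. The law $\mathrm{Lap}(M)$ has density $e^{-|x|/M}/(2M)$ and variance $2M^2$. Total variation distance is denoted by $\mathrm{TV}$.

## 2. Problem Formulation and Preliminaries

### 2.1. Graph Theory

There are $N$ nodes and $T$ rounds. In round $t$, node $i$ gives weight $[A_t]_{ij}\ge0$ to the message of node $j$. The network is *balanced* if every $A_t$ is doubly stochastic. Put $w_{ii,t}=[A_{t-1}\cdots A_1]_{ii}$, with $w_{ii,1}=1$.

**Assumption 1.** Each $A_t$ is row-stochastic, and $w_{ii,t}\ge1/\omega$ for all $i,t$, where $\omega$ is a constant.

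No connectivity is required. We call the elements of $V=[N]\times[T]$ *sites*, and define a matrix $P$ on $V$ by

$$P_{(i,t+1),(j,t)}=[A_t]_{ij},$$

all other entries being zero. The *backward walk* moves from $u$ to $u'$ with probability $P_{uu'}$ and stops in round 1. On a balanced network there is also a *forward walk*, which moves from $u'$ to $u$ with probability $P_{uu'}$ and stops in round $T$.

### 2.2. Differential Privacy

Let $\mathrm R_\alpha$ denote the Rényi divergence of order $\alpha\in(1,\infty]$. It does not increase under post-processing, and pure differential privacy is a bound on $\mathrm R_\infty$. We use the following fact [11]:

$$\text{if the log-likelihood ratio lies in }[-b,b],\text{ then }\mathrm R_\alpha\le\alpha b^2/2.\tag{1}$$

For lower bounds we need a classical inequality for concentration functions.

**Lemma 1.** *If a real random variable $Z$ has variance at most $\sigma^2$ and $s>0$, then* $\mathrm{TV}(Z,Z+s)\ge s/\sqrt{12\sigma^2+s^2}$.

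*Proof.* Let $U$ be uniform on $[0,s]$ and independent of $Z$. The density of $Z+U$ at $b$ is $(\mathbb P[Z+s>b]-\mathbb P[Z>b])/s\le\mathrm{TV}/s$. A density bounded by $L$ has variance at least $1/(12L^2)$. Hence $\sigma^2+s^2/12\ge s^2/(12\,\mathrm{TV}^2)$. □

### 2.3. Problem Formulation

In round $t$, node $i$ broadcasts a message $y_{i,t}\in\mathbb R^d$ and then takes a step of size $\eta_t$ on a private loss $f_{i,t}$. A *dataset* $D$ is the array of all losses, fixed before the run. The weights, the constraint set $X$, and the initial states are public.

**Assumption 2.** (a) The set $X$ is nonempty, closed, and convex. Each $f_{i,t}:\mathbb R^d\to\mathbb R$ is convex, with subgradients of norm at most $G$ on $X$. (b) The gradient of $f_{i,t}$ exists and is $(2w_{ii,t}/\eta_t)$-Lipschitz.

Part (b) is the usual stepsize condition for smooth losses. It is absent from [3], and Theorem 5 shows that it cannot be omitted here.

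A *record* is a single loss. We label $f_{i,t-1}$ by the site $v=(i,t)$ of the first message it affects, and write $D\sim_vD'$ if two datasets satisfying Assumption 2 differ only in this record.

The eavesdropper fixes a set $O\subseteq V$ of $m$ sites in advance and sees $Y(D)=(y_o)_{o\in O}$. This also models a coalition of curious nodes: let $O$ contain all messages that the coalition sends or receives. Fix $\varepsilon\in(0,1]$ and put $\mu=\varepsilon/\sqrt d$.

**Definition 1.** The *exposure* $\xi(v)$ of a record is the least $\xi\ge0$ such that

$$\mathrm R_\alpha\big(Y(D)\,\|\,Y(D')\big)\le\alpha\xi^2\mu^2/2\quad\text{for all }D\sim_vD'\text{ and all }\alpha>1.$$

Its *pure loss* $\varepsilon(v)$ is the supremum of $\mathrm R_\infty(Y(D)\|Y(D'))$ over the same pairs.

A record of exposure $\xi$ thus has $(\xi^2\mu^2/2)$-concentrated differential privacy. By [11], it also has $(\xi^2\mu^2/2+\xi\mu\sqrt{2\ln(1/\delta)},\delta)$-differential privacy for every $\delta\in(0,1)$. Conversely, Pinsker's inequality gives

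$$\xi(v)\ge(2/\mu)\,\mathrm{TV}\big(Y(D),Y(D')\big)\quad\text{whenever }D\sim_vD'.\tag{2}$$

Our question is how many records can have $\xi(v)\ge s$, given only the number $m$.

## 3. Differentially Private Distributed Online Algorithm

With exact gradients, the algorithm of [3] reads

$$y_{i,t}=x_{i,t}+n_{i,t},\qquad z_{i,t}=\Pi_X\Big(\sum_j[A_t]_{ij}y_{j,t}\Big),\qquad x_{i,t+1}=\Pi_X\Big(z_{i,t}-\frac{\eta_t}{w_{ii,t}}\nabla f_{i,t}(z_{i,t})\Big).$$

The masks $n_{i,t}$ have independent $\mathrm{Lap}(M_t)$ coordinates, where $M_t=2\omega G\eta_t/\mu$. The nodes obtain $w_{ii,t}$ from an auxiliary iteration that does not involve the data. Except in Corollary 2, the stepsize is a constant $\eta$, and we write $M$ for $M_t$.

In terms of sites, the algorithm becomes

$$y_u=F_u\big((Py)_u\big)+n_u,\qquad u\in V,\tag{3}$$

where $F_u$ consists of the two projections and the gradient step. In round 1 it is the constant map giving the initial state.

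A gradient step of length at most $2/\beta$ on a $\beta$-smooth convex function is nonexpansive (see [8]), and so are projections. Every $F_u$ is therefore nonexpansive. If $D\sim_vD'$ with $v=(i,t)$, only $F_v$ changes, and

$$\sup_z\|F_v(z)-F'_v(z)\|\le\Delta_v:=2G\eta_{t-1}/w_{ii,t-1}.\tag{4}$$

For a constant stepsize, $\Delta_v/M\le\mu$.

**Remark 1.** Suppose that $X=\mathbb R^d$ and only affine losses are allowed. Then the view is a linear image of the masks, of rank at most $m$ in each coordinate. Let $Q$ be the orthogonal projector onto the corresponding row space. Changing record $v$ has the same effect on the view as shifting the masks by a multiple of $Qe_v$. By (1), the squared exposure is at most $\|Qe_v\|^2$, and these numbers sum to at most $m$. Thus the projector accounting of [6, 7] predicts that the $k$-th largest exposure is at most $(m/k)^{1/2}$.

## 4. Main Results

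Assumptions 1 and 2 hold throughout this section.

### 4.1. Differential Privacy Analysis

A *rule* is a function $r:V\to[0,1]$ that vanishes on $O$. It specifies the fraction of a discrepancy between two runs that is passed on at each site. The remainder is absorbed by the mask at that site. Given a rule and a site $v$, define recursively

$$h_v=e_v+P(r\,h_v),\qquad\kappa_v=(1-r)\,h_v,\tag{5}$$

where products of functions are pointwise. The next lemma transfers the coupling behind amplification by iteration [8] from a chain to the network.

**Lemma 2.** *For every rule and all $D\sim_vD'$,*

$$\mathrm R_\alpha\big(Y(D)\|Y(D')\big)\le\frac\alpha2\sum_u\Big(\frac{\Delta_v\kappa_v(u)}{M_u}\Big)^2,\qquad\mathrm R_\infty\big(Y(D)\|Y(D')\big)\le\sqrt d\sum_u\frac{\Delta_v\kappa_v(u)}{M_u},$$

*where $M_u$ is the noise scale in the round of $u$.*

*Proof.* Let $y$ be the run on $D$ with masks $n$. Construct a run $y'$ on $D'$, round by round, using the masks

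$$n'_u=n_u+(1-r(u))\delta_u,\qquad\delta_u=F_u((Py)_u)-F'_u((Py')_u).$$

Then $y_u-y'_u=r(u)\delta_u$, so the two runs agree on $O$. Nonexpansiveness and (4) give

$$\|\delta_u\|\le\Delta_ve_v(u)+\sum_{u'}P_{uu'}r(u')\|\delta_{u'}\|.$$

By induction, $\|\delta_u\|\le\Delta_vh_v(u)$, and hence $\|n'_u-n_u\|\le\Delta_v\kappa_v(u)$.

Running the algorithm on $D'$ produces $Y(D)$ from the masks $n'$ and $Y(D')$ from the masks $n$. It therefore suffices to bound the divergence of the law of $n'$ from that of $n$.

The shift $s_u=n'_u-n_u$ is a function of the masks $n$ of earlier rounds, which can be recovered recursively from the earlier $n'$. Given those, $n'_u$ is a Laplace vector translated by $s_u$. Its log-likelihood ratio is at most $\|s_u\|_1/M_u$ in absolute value. By (1), applied to each coordinate, its divergence is at most $\alpha\|s_u\|^2/(2M_u^2)$. Integrating the sites from last to first proves the first bound. Summing the log-likelihood ratios and using $\|s_u\|_1\le\sqrt d\|s_u\|$ proves the second. □

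We first settle the question for pure differential privacy, the notion used in [3]. Put $\varepsilon_0(v)=\sqrt d\,\Delta_v/M\le\varepsilon$.

**Theorem 1.** *Let the network be balanced, and let $H(v)$ be the probability that the forward walk from $v$ visits $O$. Then*

$$\varepsilon(v)\le\varepsilon_0(v)H(v),$$

*with equality when $X=\mathbb R^d$.*

*Proof.* Take $r=1$ outside $O$. For $o\in O$, the number $h_v(o)$ is the probability that the walk first enters $O$ at $o$. Lemma 2 gives the upper bound.

For equality, let record $v$ be $\pm G\langle\mathbf 1,x\rangle/\sqrt d$ and let all other losses vanish. Then $y=Py+b+n$ with a deterministic $b$. The two datasets differ only in $b_v$, by $\Delta_v\mathbf 1/\sqrt d$. Since $H=P^\top H$ outside $O$, the eavesdropper can compute

$$\Sigma=\sum_u(H-P^\top H)(u)\,\langle\mathbf 1,y_u\rangle=\sum_uH(u)\,\langle\mathbf 1,b_u+n_u\rangle.$$

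The two laws of $\Sigma$ are translates by $\sqrt d\,\Delta_vH(v)$. Because $0\le H\le1$, the expectation $\mathbb Ee^{\nu\Sigma}$ is finite for $0<\nu<1/M$. Its values under the two datasets have ratio $\exp(\nu\sqrt d\,\Delta_vH(v))$, which cannot exceed $e^{\varepsilon(v)}$. Now let $\nu\uparrow1/M$. □

**Corollary 1.** *Let $X=\mathbb R^d$, let $A_t$ be a fixed irreducible doubly stochastic matrix, and suppose that one node is tapped in every round. Then, for every record, $\varepsilon(v)\to\varepsilon_0(v)$ as $T\to\infty$.*

Indeed, a finite irreducible chain visits every state. In the pure sense, one permanent tap is eventually as harmful as full interception, however far away it is.

### 4.2. Exposure Analysis

Define the *energy* of a site by $\mathcal E(v)=\min_r\|\kappa_v\|^2$, the minimum being over all rules. The rule $r=0$ and Lemma 2 give

$$\xi(v)^2\le\mathcal E(v)\le1.\tag{6}$$

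The following estimate is the core of the paper. Its idea is to absorb discrepancies precisely at the sites of high energy. If such sites were too numerous, they would protect one another.

**Lemma 3.** *For $0<\theta<1$, at most $2m\theta^{-3/2}$ sites have $\mathcal E(v)\ge\theta$.*

*Proof.* Let $B=\{v\notin O:\mathcal E(v)\ge\theta\}$. We use one rule for all $v\in B$, namely

$$r=0\text{ on }O,\qquad r=1-\theta\text{ on }B,\qquad r=1\text{ elsewhere}.$$

Put $I_v=\theta\sum_{u\in B}h_v(u)^2$ and $J_v=\sum_{o\in O}h_v(o)$. For $v\in B$ we have $\theta\le\|\kappa_v\|^2\le\theta I_v+J_v^2$. It follows that

$$1\le I_v+J_v/\sqrt\theta.\tag{7}$$

This is immediate if $J_v\ge\sqrt\theta$, and otherwise it follows from $J_v^2/\theta\le J_v/\sqrt\theta$.

Let $W_0=u,W_1,\dots$ be the backward walk from $u$. It visits each site at most once. Set $Z_v=r(W_1)\cdots r(W_\ell)$ if $W_\ell=v$, and $Z_v=0$ if the walk misses $v$. Unrolling (5) gives $h_v(u)=\mathbb EZ_v$. List the sites of $B$ on the walk as $v_1,v_2,\dots$, in the order visited.

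If $u\in B$, then $v_1=u$ and $Z_{v_j}\le(1-\theta)^{j-1}$. Jensen's inequality yields

$$\sum_{v\in B}h_v(u)^2\le\mathbb E\sum_{v\in B}Z_v^2\le\sum_{j\ge0}(1-\theta)^{2j}=\frac1{\theta(2-\theta)}.$$

If $u\in O$, then $Z_{v_j}\le(1-\theta)^j$, so

$$\sum_{v\in B}h_v(u)\le\frac{1-\theta}\theta.$$

Summing (7) over $B$ and exchanging the order of summation, we obtain

$$|B|\le\frac{|B|}{2-\theta}+\frac{m(1-\theta)}{\theta^{3/2}}.$$

Hence $|B|\le m(2-\theta)\theta^{-3/2}$. Adding the $m\le m\theta^{-1/2}$ sites of $O$ completes the proof. □

**Theorem 2 (cube-root law).** *For every set of $m$ intercepted messages and every $s\in(0,1)$,*

$$\big|\{v:\xi(v)\ge s\}\big|\le2m/s^3.$$

*In particular, the $k$-th largest exposure is at most $(2m/k)^{1/3}$, and*

$$\frac1{NT}\sum_v\xi(v)^2\le5\Big(\frac m{NT}\Big)^{2/3}.$$

*Proof.* Combine (6) with Lemma 3 at $\theta=s^2$. The last claim follows from

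$$\int_0^\infty\min\{1,(\theta_0/\theta)^{3/2}\}\,d\theta=3\theta_0,\tag{8}$$

with $\theta_0=(2m/NT)^{2/3}$. □

The decreasing stepsize of [3] costs a constant factor and an additive term.

**Corollary 2.** *If $\eta_t=1/\sqrt t$, then for $s\in(0,1)$ at most $6(m+N\log_2T)/s^3$ records have exposure at least $s$.*

*Proof.* Enlarge $O$ by all messages of rounds $2,4,8,\dots$, and let $\mathcal E^+$ be the resulting energy. If $v$ lies in round $t\in(2^{j-1},2^j]$, then $\kappa_v$ is supported in rounds $t,\dots,2^j$. There $\Delta_v/M_u\le\sqrt2\,\mu$, so Lemma 2 gives $\xi(v)^2\le2\mathcal E^+(v)$. Apply Lemma 3 with $\theta=s^2/2$. □

Theorem 2 counts records over the whole run. Within a single round, the class of networks makes a difference.

**Theorem 3.** *Let $O=S\times[T]$, where $S$ is a nonempty set of $pN$ nodes. For each round $t\ge2$, the mean $\frac1N\sum_j\xi(j,t)^2$ is at most*

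- *(a) $2p$, if all weight matrices equal one symmetric matrix $A$;*
- *(b) $6p^{2/3}$, if the network is balanced;*
- *(c) $2p^{1/2}$, in general.*

*Proof.* (a) By (6), the nodes of $S$ contribute at most $|S|$ to the sum. Let $U=[N]\setminus S$ and take $r=1$ outside $O$. For $j\in U$ and $i\in S$,

$$h_{(j,t)}(i,t+\ell)=[A_{SU}A_{UU}^{\ell-1}]_{ij}.$$

By symmetry,

$$\sum_{j\in U}\mathcal E(j,t)\le\sum_{\ell\ge1}\|A_{SU}A_{UU}^{\ell-1}\|_F^2=\sum_{\ell\ge1}\operatorname{tr}\big(A_{SU}A_{UU}^{2\ell-2}A_{US}\big).$$

The $i$-th diagonal entry in the last expression is the probability that the chain $A$, started at $i$, first returns to $S$ at time $2\ell$ and does so at $i$. These events are disjoint in $\ell$, so the sum is at most $|S|$.

For (b) and (c), take $r=1-q$ outside $O$. Row stochasticity gives

$$\sum_jh_{(j,t)}(u)\le(1-q)^\ell\quad\text{for every site }u\text{ of round }t+\ell.\tag{9}$$

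(b) Fix $\theta\in(0,1]$ and let $q=\theta/2$. Column stochasticity bounds the total mass of $h_{(j,t)}$ in round $t+\ell$ by $(1-q)^\ell$. The sites outside $O$ therefore contribute at most $q^2\sum_\ell(1-q)^{2\ell}\le q$ to $\|\kappa_{(j,t)}\|^2$.

Consequently, $\mathcal E(j,t)\ge\theta$ forces $\sum_{o\in O}h_{(j,t)}(o)\ge\sqrt q$. By (9), these sums add up over $j$ to at most $pN/q$. The fraction of such nodes is thus at most $p(2/\theta)^{3/2}$. Apply (8) with $\theta_0=2p^{2/3}$.

(c) Take $q=\sqrt p$. By (9),

$$\sum_j\mathcal E(j,t)\le(Nq^2+pN)\sum_{\ell\ge0}(1-q)^{2\ell}\le2N\sqrt p.\qquad\square$$

**Remark 2.** Suppose that a fraction $p$ of all messages is intercepted, and let $\beta>2p$. By Theorem 2, all but $\beta NT$ records enjoy the guarantee that masks $(\beta/2p)^{1/3}$ times larger would certify against full interception. The bounds of this subsection hold unchanged for Gaussian masks of standard deviation $M_t$, since their translates satisfy the same Rényi bound.

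## 5. Extremal Networks

All examples have $d=1$ and zero initial states, and one node is labelled 0. Every node gives equal weights to itself and its in-neighbors, as in the simulations of [3]. A node is *idle* if it listens only to itself, and nodes are idle unless stated otherwise.

Round 1 uses the complete graph and zero losses. Thus $w_{ii,t}=1/N$ for $t\ge2$, and we take $\omega=N$. Repeating any of the schedules periodically gives the uniform joint strong connectivity assumed in [3]. We scale $G\eta$ so that $M=1$. In rounds $t\ge2$, a gradient of size $G$ then moves a state by $a:=NG\eta=\varepsilon/2$.

Suppose that changing record $v$ translates an intercepted message by $\beta\varepsilon$, where $\beta\le1$, and that this message has variance at most $\Lambda$. Lemma 1 and (2) give

$$\xi(v)\ge\frac{2\beta}{\sqrt{12\Lambda+1}}.\tag{10}$$

**Theorem 4.** *Fix $\varepsilon\in(0,1]$ and let $X=\mathbb R$.*

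- *(a) There is $c_0$, depending only on $\varepsilon$, with the following property. For all integers $c\ge c_0$ and $m\ge1$, there are symmetric weights and $m$ messages of one node for which $mc^3$ records have exposure at least $1/(4c)$.*
- *(b) Each bound of Theorem 3 is attained up to an absolute constant, with one tapped node and arbitrarily large $N$.*

At $k=mc^3$, the worst $k$-th largest exposure therefore lies between $\frac14(m/k)^{1/3}$ and $1.26\,(m/k)^{1/3}$.

*Proof.* (a) Take node 0 and groups $U_1,\dots,U_m$ of $c$ nodes each. Put $L=c^2$. In round $\tau_g=L+1+g$, the nodes of $U_g\cup\{0\}$ form a clique. The intercepted messages are $y_{0,\tau_g+1}$, for $g\in[m]$.

First consider a *baseline run*, in which every loss from round 2 on is the Huber function with derivative $G\max\{-1,\min\{1,x/a\}\}$. This loss satisfies Assumption 2, and its gradient step is $z\mapsto\operatorname{sign}(z)(|z|-a)_+$.

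Choose $\nu\in(0,1)$ with $e^{-\nu a}<1-\nu^2$, and let $C_t=\max_i\mathbb E\cosh(\nu y_{i,t})$. Convexity and the inequality $\cosh(\nu(|z|-a)_+)\le e^{-\nu a}\cosh(\nu z)+1$ give

$$C_2\le(1-\nu^2)^{-2},\qquad C_{t+1}\le\frac{e^{-\nu a}C_t+1}{1-\nu^2}\quad(t\ge2).$$

Hence all baseline messages have second moment at most $K^2$, where $K$ depends only on $\varepsilon$.

Now fix $g$, write $\tau=\tau_g$, and take $j\in U_g$ and $\tau-L<t\le\tau$. There are $mc^3$ such records $(j,t)$ in total. Modify the baseline by setting

$$f_{j,t-1}(x)=\pm Gx,\qquad f_{j,t}=\dots=f_{j,\tau-1}=0,\qquad f_{0,\tau}=0.$$

Node $j$ is idle in rounds $2,\dots,\tau-1$, so

$$y_{0,\tau+1}=\frac1{c+1}\Big(\mp a+\sum_{t'=t}^{\tau}n_{j,t'}+\Gamma\Big)+n_{0,\tau+1},$$

where

$$\Gamma=y_{j,t-1}+y_{0,\tau}+\sum_{i\in U_g\setminus\{j\}}y_{i,\tau}$$

involves only baseline messages.

Let $\zeta$ be the common average computed in round 1. Its variance is $2/N\le2/c$. Given $\zeta$, the terms of the last sum are independent, and their conditional means are 1-Lipschitz functions of $\zeta$. That sum therefore has variance at most $c(K^2+2)$. The standard deviation of $\Gamma$ is thus $O(\sqrt c)$, uniformly in $m$.

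The masks displayed in $y_{0,\tau+1}$ have total variance at most $2L/(c+1)^2+2\le4$. So $y_{0,\tau+1}$ has variance at most 5 once $c$ is large. The two datasets translate it by $\varepsilon/(c+1)$, and (10) gives

$$\xi(j,t)\ge\frac2{(c+1)\sqrt{61}}\ge\frac1{4c}$$

for large $c$.

(b) Tap node 0 in every round, so that $p=1/N$.

*Fixed symmetric weights.* Use the complete graph throughout. Let $f_{0,2}(x)=\pm Gx$ and let all other losses vanish. For $N\ge2$, the message $y_{0,3}$ has variance at most 4. By (10), $\xi(0,3)\ge2/7$, so the mean in round 3 is at least $4p/49$.

*Balanced weights.* Take $m=c^2$ in part (a), so that $N=c^3+1$. In round $L+2$, every node other than 0 has a record of exposure at least $1/(4c)$. The mean is at least $p^{2/3}/17$ for large $c$.

*Unbalanced weights.* Take node 0 and $c$ groups of $c$ nodes, each group containing a leader. In round 3, every other member of a group listens to its leader. In round $3+g$, group $g$ and node 0 form a clique.

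For the leader $j$ of group $g$, let $f_{j,2}(x)=\pm Gx$, with all other losses zero. This translates $y_{0,4+g}$ by

$$\varepsilon\,\frac{1+(c-1)/2}{c+1}=\frac\varepsilon2.$$

The coefficient of a mask $n_u$ in this message is the probability that the backward walk from $(0,4+g)$ visits $u$. In rounds $4,\dots,3+g$, these probabilities are at most $1/(c+1)$, because the intervening matrices are symmetric. Their squares sum to at most $g/(c+1)\le1$. Each of the remaining four rounds contributes at most 1.

The variance is thus at most 10, and (10) gives $\xi(j,3)\ge1/11$. The mean in round 3 is at least $c/(121N)\ge\sqrt p/172$. □

Part (a) shows why linear accounting fails. One node preserves the trace of its record, while the losses of the other nodes erase the masks that would have hidden it.

Nonsmooth steps can also amplify a discrepancy. Their instability is known from [12], and specially designed nonconvex losses defeat amplification by iteration in [13]. On an unbalanced network, the absolute value is enough to destroy every counting law.

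**Theorem 5.** *Omit Assumption 2(b). For every $k$, there are an interval $X$, a network, and one intercepted message for which $k$ records have exposure at least $\varepsilon/11$.*

*Proof.* Let $X=[0,a]$ and $T=5$. In rounds $t\ge2$, the loss $Gx$ sets the next state to 0, and the loss $-Gx$ sets it to $a$. For $0<b<a$, the loss $G|x-b|$ sets it to $a$ if the received average is below $b$, and to 0 if it is above $b$.

Take node 0 and $k$ leaders with $c$ followers each. In round 3, each follower listens to its leader. Round 4 uses the complete graph. The eavesdropper sees only $y_{0,5}$.

Fix a leader $j$, and use the loss $Gx$ from round 2 on, with three exceptions:

- The record $f_{j,2}$ is $\pm Gx$.
- In round 3, the followers of $j$ use $G|x-a/4|$.
- In round 4, node 0 uses $G|x-ac/(2N)|$.

Then $x_{j,3}$ is 0 or $a$, according to the record. A follower $i$ of $j$ has $x_{i,4}=a$ if $y_{j,3}+n_{i,3}<a/2$, and $x_{i,4}=0$ otherwise. All other states in round 4 vanish.

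Let $\Phi$ be the distribution function of $\mathrm{Lap}(1)$. As $c\to\infty$ with $k$ fixed, the law of large numbers gives

$$\frac1c\sum_iy_{i,4}-a\,\Phi(a/2-y_{j,3})\longrightarrow0\quad\text{in probability}.$$

Node 0 compares $\frac1c\sum_iy_{i,4}$ with $a/2$. With probability tending to 1, it therefore sets $x_{0,5}=a$ if $y_{j,3}>a/2$, and $x_{0,5}=0$ otherwise.

In the limit, the record passes through two binary symmetric channels, each with advantage $1-e^{-a/2}$. The two values of $\mathbb P[y_{0,5}>a/2]$ thus differ by $(1-e^{-\varepsilon/4})^2-o(1)$. Since $1-e^{-\varepsilon/4}\ge7\varepsilon/32$, inequality (2) gives $\xi(j,3)\ge49\varepsilon/512-o(1)$. This exceeds $\varepsilon/11$ for large $c$, and the same bound holds for all $k$ leaders. □

## 6. Conclusion

For smooth convex losses, $m$ messages of the privacy-masking algorithm give exposure $s$ to at most $2m/s^3$ records on any time-varying row-stochastic network, and the exponent is optimal. Imbalance does not worsen this total, but it can concentrate the exposure in a single round. The law requires smoothness and has no counterpart in pure differential privacy. The results concern individual records and taps chosen in advance, and the best constant in Theorem 2 remains undetermined.
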